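# A Square-Root Law for the Round Complexity of Distributed Actor-Critic Learning with Complementary Exploration Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many communication rounds a network needs to find a near-optimal policy when each agent can explore only part of a discounted Markov decision process. Let $H=1/(1-\gamma)$, let $m$ be the number of state-action pairs, let $\Delta$ be the network diameter, and let each link carry $W\ge m$ bits per round. For state spaces at least quasi-polynomially large in $H$ and the number of actions, the optimal number of rounds is $\Delta+\sqrt{\Delta mH/W}$, up to logarithmic factors. In particular, two agents exchanging messages of the size of a tabular actor need $\tilde\Theta((1-\gamma)^{-1/2})$ rounds. The lower bound holds for every randomized algorithm, even with unlimited local data and computation, and already at constant relative accuracy.**

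## I. Introduction

A main attraction of distributed reinforcement learning (RL) is that agents confined to different parts of an environment can jointly learn a policy that none could learn alone. Stanković, Beko and Stanković [1] observed this *fusion of local exploration spaces* in simulations of a consensus-based Actor-Critic (AC) algorithm. Their analysis is asymptotic and assumes irreducible local chains. It leaves open how many exchanges the fusion requires, by their algorithm or by any other.

Federated schemes for agents with partial coverage [2], [3] use a number of rounds at least linear in the horizon $H=1/(1-\gamma)$ in the worst case. Salgia and Chi [4] proved that $\tilde\Omega(H)$ rounds are needed for any speedup, but within one family of Q-learning recursions. The lower bound in [5] covers all algorithms, but comes from distances in the network and gives nothing for two adjacent agents. Deterministic decision processes can be solved with near-linear communication if the number of rounds is unrestricted [6]. Polynomial round lower bounds at near-linear message length are known for some graph problems [7], [8]. We are not aware of one in terms of the horizon of a Markov Decision Process (MDP).

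We show that, with messages of the size of the actor, the right order is $\sqrt H$, and we find the dependence on the bandwidth and the diameter. The main contribution is the lower bound. It uses an environment in which one stochastic transition stores $b$ entries of a table, and a controller retrieves an entry by spending about $b$ time steps. Within the horizon there is time for about $H/b$ consecutive retrievals, alternating between two regions. The agents must either interact that many times or exchange about $b$ bits per state-action pair. The matching algorithm transmits a sample of the model once and reuses it. Sample reuse is due to [9]. With an inner solver whose sample cost is quadratic in the horizon it would give $H^{2/3}$ rounds, so we supply a solver with linear cost.

Section II defines the problem. Sections III and IV describe the Critic and the Actor, and Section V proves the upper bound. Section VI proves the lower bound and states the main result, Theorem 3.

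## II. Problem Formulation

Consider an MDP with finite sets $\mathcal S$ and $\mathcal A$, transition rows $P_{sa}$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma$ and optimal value function $V^*$. A stationary, possibly randomized policy $\pi$ is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at all states. Put
$$m=|\mathcal S||\mathcal A|,\qquad H=1/(1-\gamma),\qquad L=\log_2(mH^2/\varepsilon).$$
The notation $\tilde\Theta$ hides powers of $L$. The letter $c$ denotes positive absolute constants, and $\|\cdot\|$ is the maximum norm. We assume:

(A1) Agent $i$ knows $P_{sa}$ and $r(s,a)$ for the pairs in its *exploration space* $\mathcal X_i$, and only for those. The sets $\mathcal X_i$ are known to all and cover $\mathcal S\times\mathcal A$.

(A2) The agents form a known strongly connected digraph of diameter at most $\Delta$, where $\Delta\ge1$. In each round every arc carries one $W$-bit message. Local computation and shared random bits are free.

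(A3) $|\mathcal A|\ge2$, $H\ge4$ and $0<\varepsilon\le H/10$.

Let $R^*$ be the least number of rounds such that, for every such graph and cover, some algorithm gives the agents an $\varepsilon$-optimal policy with probability at least $2/3$ on every MDP.

Assumption (A1) is the limit of unlimited local experience. An agent can simulate any amount of data from its own region, so a lower bound on $R^*$ applies to all learning algorithms. An upper bound applies equally to the empirical model formed from finite data.

Assign each pair to one agent that knows it, called its *owner*. A table of $x$ bits whose entries are known to their owners can be *published* to all agents in
$$O(\Delta+x/W)\tag{1}$$
rounds, by pipelining a bitwise OR along an in-tree and then an out-tree.

## III. Critic

Fix an inner horizon $h\in[1,H]$ and let $\beta=\gamma(1-1/h)$, so that $1/(1-\beta)\le h$. For $y\in[0,H]^{\mathcal S}$, let $\Phi(y)$ be the optimal value function for the discount factor $\beta$ and the rewards
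$$r_y(s,a)=r(s,a)+(\gamma-\beta)P_{sa}y\in[0,(1-\beta)H].$$
This is the multi-step Bellman operator of [10]. It maps $[0,H]^{\mathcal S}$ into itself, fixes $V^*$, and is a contraction with factor
$$\frac{\gamma-\beta}{1-\beta}\le1-\frac h{2H}.\tag{2}$$

The Critic computes $\Phi(y)$ by repeatedly solving a sampled problem for the current error, as in variance-reduced value iteration [11]. Let $\lambda=\lceil C_1L\rceil$ for a large absolute constant $C_1$, and let $B=\lceil200\lambda h\rceil$. *Once, at the start*, the owner of each pair draws and publishes $\lambda^2$ independent batches of $B$ samples from $P_{sa}$. Denote their empirical distributions by $\hat P^{ig}_{sa}$, $0\le i,g<\lambda$.

Given $y$, the algorithm AlgC starts from $v_0=H\mathbf 1$. For $i=0,\dots,\lambda-1$, with $D=2^{-i}H$ and $\eta=D/B$, it performs two steps.

1) The owners compute the residuals
$$\kappa(s,a)=v_i(s)-r_y(s,a)-\beta P_{sa}v_i.$$
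They publish $\bar\kappa$, obtained by clipping $\kappa$ to $[0,3D]$ and rounding down to a multiple of $\eta$.

2) Every agent finds the unique solution $w$ of
$$w(s)=\min\Big\{D,\ \min_{a,g}\big[\bar\kappa(s,a)+\beta\hat P^{ig}_{sa}w\big]-4\eta\Big\}\tag{3}$$
and sets $v_{i+1}=v_i-w$.

The output is $\hat\Phi(y)=v_\lambda$. The right side of (3) is a $\beta$-contraction in $w$. It preserves $[-D,D]^{\mathcal S}$, because $4\eta\le(1-\beta)D$.

## IV. Actor

Let $\delta=\varepsilon/(16H^2)$ and $J=\lceil(2H/h)\ln(8H^2/\varepsilon)\rceil$. Let $\zeta_j$ be independent shared variables, uniform on $[0,1)$. Write $[v]_j$ for the vector $\delta\lfloor v/\delta+\zeta_j\rfloor$ clipped to $[0,H]$. The algorithm AlgA runs
$$y_0=0,\qquad y_{j+1}=[\hat\Phi(y_j)]_j,\quad 0\le j<J,\tag{4}$$
using the same samples in every call of AlgC. The owners then publish $r(s,a)+\gamma P_{sa}y_J$ to within $\varepsilon/(4H)$, and all agents adopt the greedy policy of this table. The randomly shifted rounding, a device from [12], removes the dependence of $y_j$ on the samples.

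## V. Convergence Analysis

### A. AlgC

*Lemma 1 (Feige [13]):* If $X_1,\dots,X_B$ are independent and nonnegative, with common mean $\mu$, then $\Pr\{\sum_iX_i\le(B+1)\mu\}\ge1/13$.

*Lemma 2:* For each fixed $y$, we have $\|\hat\Phi(y)-\Phi(y)\|\le2^{-\lambda}H$, except with probability at most $2\lambda m(2B+1)(12/13)^\lambda$.

*Proof:* We show by induction on $i$ that $\kappa\ge0$ and $w^*:=v_i-\Phi(y)\le D$. Both hold for $i=0$. Since
$$w^*(s)=\min_a[\kappa(s,a)+\beta P_{sa}w^*],$$
the first property implies $w^*\ge0$. Condition on the samples of earlier iterations and drop the index $i$.

*Concentration.* We use the leave-one-out argument of [14]. For $x\in[-D,D]$, let $w^{s,x}\in[-D,D]^{\mathcal S}$ solve (3) with the equation at $s$ replaced by $w(s)=x$. This vector is independent of the samples at $s$ and is 1-Lipschitz in $x$. It equals $w$ when $x=w(s)$.

Fix $(s,a)$ and one of the $2B+1$ multiples $x$ of $\eta$ in $[-D,D]$, and put $u=w^{s,x}$. Lemma 1, applied to $u+D$, and Bernstein's inequality give
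$$-\sqrt{2\lambda\,\mathrm{Var}_{sa}(u)/B}-2\lambda\eta\ \le\ \min_g\hat P^g_{sa}u-P_{sa}u\ \le\ 2\eta,\tag{5}$$
except with probability $(12/13)^\lambda+\lambda e^{-\lambda}\le2(12/13)^\lambda$. Assume (5) for all $s,a,x$. For each $s$, one of these vectors $u$ is within $\eta$ of $w$.

*Nonnegativity.* The upper bound in (5) gives $\min_g\hat P^g_{sa}w\le P_{sa}w+4\eta$. Hence $w(s)\le\kappa(s,a)+\beta P_{sa}w$ for all pairs, so the next residuals are nonnegative.

*Error.* At each state with $w(s)<D$, choose a minimizing action in (3). Its residual is below $3D$, so $\bar\kappa\ge\kappa-\eta$. Writing $P$ and $\kappa$ for the chosen rows and residuals, the lower bound in (5) gives, at these states,
$$w\ge\kappa+\beta Pw-e,\qquad e=\beta\sqrt{2\lambda\,\mathrm{Var}(w)/B}+10\lambda\eta.\tag{6}$$
Let $Gf(s)=E_s\sum_{t<\tau}\beta^tf(s_t)$, where the chain follows $P$ until the first time $\tau$ at which $w=D$. Since $w^*\le D$, (6) implies $w^*-w\le Ge$.

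Put $z=D-w\in[0,2D]$ and $e'=e+(1-\beta)D$. By (6), $\beta Pz\ge z-e'$, so $(\beta Pz)^2\ge z^2-4De'$. Therefore
$$\beta^2\mathrm{Var}(w)\le\beta Pz^2-z^2+4De'.$$
Since $z$ vanishes at time $\tau$, telescoping gives $G(\beta Pz^2-z^2)=-z^2\le0$. With $\bar e=\|Ge\|$, it follows that $G(\beta^2\mathrm{Var}(w))\le4D(\bar e+D)$. The Cauchy–Schwarz inequality and $G\mathbf 1\le h$ now yield
$$\bar e\le0.2\sqrt{D(\bar e+D)}+0.05D\le0.1\,\bar e+0.25D.$$
Thus $w^*-w\le D/2$, which completes the induction. ■

### B. AlgA

*Theorem 1:* Let (A1)–(A3) hold and $W\ge m$. Then
$$R^*=O\big(L^4(\Delta+\sqrt{\Delta mH/W})\big).$$

*Proof:* Define $y^\circ_0=0$ and $y^\circ_{j+1}=[\Phi(y^\circ_j)]_j$. This sequence is independent of the samples, so Lemma 2 applies to each of its terms. Also, $\zeta_j$ is independent of $y^\circ_j$. Hence some coordinate of $\Phi(y_j^\circ)$ lies within $2^{-\lambda}H$ of a rounding threshold with probability at most $2|\mathcal S|2^{-\lambda}H/\delta$. For large $C_1$, a union bound over $j<J$ shows that $y_j=y_j^\circ$ for all $j$ with probability at least $2/3$.

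On this event, (2) gives
$$\|y_J-V^*\|\le He^{-Jh/(2H)}+2H\delta\le\varepsilon/(4H).$$
Each selected action then has optimal action value at least $V^*(s)-\varepsilon/H$, so the policy is $\varepsilon$-optimal.

The samples occupy $O(mhL^4)$ bits. There are $O(HL^2/h)$ further tables, each of $O(mL)$ bits. By (1), the number of rounds is $O(L^4(mh/W+\Delta H/h))$. Take $h=\min\{H,\sqrt{\Delta HW/m}\}$. ■

## VI. Lower Bound

We first consider two agents exchanging $\rho$ messages of fixed lengths. The last message, possibly empty, is sent by agent 1.

### A. Following an Orbit

Let agents 1 and 2 hold independent uniform permutations $f$ and $g$ of a set $\Omega$ of size $M$. For a fixed $x_0$, put $x_1=f(x_0)$, $x_2=g(x_1)$, and so on. This is a form of pointer chasing [15]. We need a bound of order $M$ with no loss depending on $\rho$. The proof adapts the density-restoring method of [16], which was applied to pointer chasing in [17].

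*Lemma 3:* Let $\ell=400\rho$ and $M\ge256\ell$. Suppose the messages have total length at most $M/3000$, and agent 1 then outputs a list of at most $M/3000$ points. The list contains all of $x_2,x_4,\dots,x_{2\ell}$ with probability less than $0.1$.

*Proof:* We may take the protocol to be deterministic. Regard the permutations as arcs $(x,1)\to(f(x),2)$ and $(x,2)\to(g(x),1)$.

An observer follows the protocol and asks additional questions, each about one agent's input. Given its history, $(f,g)$ is uniform on a product set $\mathcal F_1\times\mathcal F_2$. It maintains a set of *fixed* arcs, known to be present. Let $\Sigma_i\supseteq\mathcal F_i$ be the set of all permutations containing the fixed arcs of agent $i$.

Call $\mathcal F_i$ *regular* if every set of $j$ further arcs is present with probability at most $e^{2j}$ times its probability under the uniform law on $\Sigma_i$. Initially both sets are regular. The *frontier* is the last vertex reached from $(x_0,1)$ along fixed arcs, and its *depth* is the number of arcs used.

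For each message, with sender $i$, the observer does the following.

1) While the arc leaving the frontier belongs to agent $i$, it reveals and fixes that arc.

2) It reads the message.

3) While $\mathcal F_i$ is not regular, it tests whether a violating set of arcs is present, and fixes these arcs if so.

Step 3 terminates, since each test fixes arcs or shrinks $\mathcal F_i$. Steps 2 and 3 do not move the frontier. The observer aborts if the depth reaches $2\ell$, counting a closed orbit as such. It also aborts after step 3 if more than $M/64$ arcs are fixed.

*Number of fixed arcs.* Let $\Psi=\sum_i\ln(|\Sigma_i|/|\mathcal F_i|)\ge0$, which is initially zero. A message raises $\Psi$ in expectation by at most its length. Revealing an arc does not raise it in expectation, since the entropy of its head is at most the logarithm of the number of available heads. Consider a test of $j$ arcs, with probability $\alpha$ under $\mathcal F_i$ and $u<e^{-2j}\alpha$ under $\Sigma_i$. The expected change of $\Psi$ is
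$$\alpha\ln\frac u\alpha+(1-\alpha)\ln\frac1{1-\alpha}\le-2j\alpha+\alpha\le-j\alpha.$$
Hence the tests fix at most $M/3000$ arcs in expectation. Step 1 fixes at most $2\ell\le M/128$ arcs in total. So the second kind of abort has probability at most $128/3000$.

*Depth.* At the start of step 1, the fixed arcs form disjoint paths and cycles. For a vertex $z$ with no fixed incoming arc, let $a(z)$ be the length of the fixed path starting at $z$. If this path contains $(x_0,1)$, set $a(z)=2\ell$ instead. Then $\sum_za(z)\le M/32$.

Revealing an arc with head $z$ advances the frontier by $1+a(z)$, and step 1 continues only if $a(z)\ge1$. A sequence of $j\le2\ell$ heads determines $j$ arcs. By regularity it has probability at most $(2e^2/M)^j\le(16/M)^j$. The expected advance per message is therefore at most
$$\sum_{j\ge1}\Big(\frac{16}M\Big)^j\Big(\frac M{32}\Big)^{j-1}\Big(M+\frac M{32}\Big)=33.$$
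So the first kind of abort has probability at most $33\rho/(2\ell)=33/800$.

*The list.* If there is no abort, the arc leaving the final frontier is an unfixed arc of agent 2. Its head is $x_{2i}$ for some $i\le\ell$. Given the history, this head is independent of the list, and by regularity it lies in the list with probability at most $16/3000$. The three probabilities sum to less than $0.1$. ■

### B. The Environment

We encode $f$ and $g$ in an MDP with far fewer than $M$ state-action pairs. A point of $\Omega$ thus cannot have its own state. It is represented instead by $K$ states, each shared with other points.

*1) Parameters:* It suffices to treat $\varepsilon=H/10$, so that $L=\log_2(10mH)$. Fix an integer $\nu\ge1$ and assume

(A4) $|\mathcal S|\ge(H|\mathcal A|)^{C_0\nu}$, where $C_0$ is a large absolute constant.

Let $\Omega=\mathbb F_2^d$, and let $e_1,e_2,\dots$ run cyclically through its unit vectors. A *switching layer* $\sigma_t$ has one independent fair bit for each pair $\{y,y+e_t\}$, and swaps the pair when that bit is 1. A product of consecutive layers, in number a multiple of $d$, is the Thorp shuffle.

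*Lemma 4 (Morris [18]):* For some absolute constant $C_2$ and some positive multiple $p\le C_2d^3$ of $d$, the law of $\sigma_p\circ\dots\circ\sigma_1$ is within $0.01$ in total variation of the uniform law on permutations of $\Omega$.

Put
$$\ell=400\rho,\quad p_0=C_2L^3,\quad T=\lceil4H\rceil,\quad K=\lceil(40T)^{1/\nu}\rceil,\quad k=\lceil40TH\rceil.$$
Let $q$ be the least power of two with $q\ge kH|\mathcal A|$. Then $2\le K\le k\le q\le(H|\mathcal A|)^6$. Let $A$, $b$ and $M=2^d$ be, in this order, the largest powers of two satisfying
$$A\le|\mathcal A|,\qquad100\,\ell p_0bL\le H,\qquad12\,p_0KM\le|\mathcal S|bA.\tag{7}$$
A choice $b\ge1$ exists if $\rho\le cH/L^4$. In that case $d\le L$ and $q\ge kbA$. Moreover,
$$M\ge\frac{c\,mH^{1-1/\nu}}{\rho L^7},\qquad M\ge q^{40\nu},\tag{8}$$
where the second inequality follows from (A4).

*2) Planes and Lines:* There are $2p$ *stages*, indexed modulo $2p$. Agent 1 holds $\sigma_1,\dots,\sigma_p$, and agent 2 holds $\sigma_{p+1},\dots,\sigma_{2p}$.

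For each stage $t$ and *type* $j\in\{1,\dots,K\}$, draw from the shared randomness an independent uniform $\mathbb F_2$-linear map $\Lambda_{tj}:\mathbb F_q^2\to\Omega$, with image $E_{tj}$. Call these maps *nondegenerate* if
$$(v,v',v'',\alpha)\mapsto\Lambda_{tj}v+\Lambda_{tj'}v'+\Lambda_{t+1,j''}v''+\alpha e_{t+1},\qquad\alpha\in\mathbb F_2,$$
is injective for all $t$, $j\ne j'$ and $j''$. The MDP is defined in this case.

A *$(t,j)$-plane* is a coset of $E_{tj}$. Fix $k$ distinct one-dimensional subspaces of $\mathbb F_q^2$, called directions. A *$(t,j)$-line* is a coset of the image of a direction under $\Lambda_{tj}$. Each point lies on $k$ such lines, all inside its $(t,j)$-plane. Two distinct points share at most one of them.

*3) States:* There is an absorbing *goal* with reward 1 and an absorbing *sink*. All rewards outside the goal are zero. Each $(t,j)$-plane $C$ has a *hub* state, from which the process moves as follows.

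- *Query.* The set $\sigma_t(C)\subset C\cup(C+e_t)$ is divided into groups of $b$ points. The hub is the root of a binary decision tree with $q^2/(bA)$ leaves, each having $A$ actions, one per group. Such an action draws a uniform point of its group and a uniform $(t,j)$-line $l$ through that point. It leads to the *offer* state $(t,j,C,l)$.
- *Rejection.* One action at the offer state returns to the hub.
- *Acceptance.* The other action draws a uniform type $j'$ and enters a binary decision tree. The leaves of this tree are the hubs of the $q$ planes of stage $t-1$ and type $j'$ that meet $l$. Lines of the same stage, type and direction with the same set $l+E_{t-1,j'}$ share one tree.

The hubs of the $K$ planes of stage 0 containing $x_0=0$ are identified with the goal. Each $(0,1)$-plane also has a *probe* state. Its first action leads to the hub. Its second action leads to the goal or the sink with equal probabilities.

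For each $(t,j)$, the query trees have at most $2M/(bA)$ states. There are $2kM/q\le2M/(bA)$ offer states. The acceptance trees have at most $kKM/q^2\le M/(bA)$ internal states. Including the probes, the total is at most $12pKM/(bA)\le|\mathcal S|$. We pad with sinks and duplicate actions.

The states of stage $t$ belong to the holder of $\sigma_t$, and all remaining states belong to agent 1. Each agent can construct its own rows without communication.

### C. Properties of the Value Function

Since hubs are shared, a controller can try to switch from one orbit to another. We show that each switch costs a factor $K$ in value, so that only a few hubs have a high value.

A *letter* is either $0$ or a pair $(j,v)$ with $v\in\mathbb F_q^2\setminus\{0\}$. At stage $t$ the latter stands for the vector $\Lambda_{tj}v$. A word $\omega$ of length $t$ has stage $t\bmod2p$. Its *weight* $|\omega|$ is its number of nonzero letters. Its *endpoint* is defined by
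$$y_\emptyset=0,\qquad y_{\omega w}=\sigma_{t+1}(y_\omega+w).$$
A word is *admissible* if its length is at most $T$ and its weight is less than $\nu$. There are at most $(T+1)(1+TKq^2)^{\nu-1}\le q^{5\nu}$ admissible words.

*Lemma 5:* With probability at least $0.99$, the maps are nondegenerate and the following holds for all $t$ and $j$. As $\omega$ ranges over the admissible words of stage $t$ and $w$ over the letters, distinct pairs $(\omega,w)$ give points $y_\omega+w$ in distinct cosets of $E_{t+1,j}+\{0,e_{t+1}\}$.

*Proof:* A union bound shows that degeneracy has probability at most $4pK^3q^6/M$. Let $N_t$ be the union, over all $j,j',j''$, of the sets
$$E_{tj}+E_{tj'}+E_{t+1,j''}+\{0,e_{t+1}\}.$$
Then $|N_t|\le2q^9$. Given nondegeneracy, it suffices to exclude a *collision*, meaning two distinct admissible words of the same stage $t$ with $y_\omega-y_{\omega'}\in N_t$.

Generate the endpoints in order of length. If no collision has occurred up to some length, the extensions of all words generated so far read distinct switch bits. Thus, up to and including the first collision, the process has the law of an ideal process in which every word receives its own independent bit. In the ideal process, $y_\omega$ is the sum of the letters of $\omega$ and of the vectors $\xi_ie_i$, where $\xi_i$ is the bit of its prefix of length $i$.

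Fix two words of the same stage $t$. Suppose one of them has at least $d/2$ letters beyond their common prefix. Conditionally on everything except those bits, the difference of the endpoints has at least $d/2$ independent uniform coordinates. It lies in $N_t$ with probability at most $2q^9M^{-1/2}$.

Otherwise the words have equal length. Their first differing letters contribute a uniform vector of $\Omega$ to the difference. This vector is independent of the bits, of the later letters and of $N_t$, since the last two involve only other stages. The collision probability is then at most $2q^9/M$.

By (8), the total failure probability is at most $4pq^9/M+2q^{10\nu+9}M^{-1/2}\le0.01$ for large $C_0$. ■

Let $U=V^*/H$. This is the largest expected value of $\gamma^\tau$, where $\tau$ is the time of reaching the goal. Let $x_1,x_2,\dots$ be the orbit of $0$ under $f=\sigma_p\circ\dots\circ\sigma_1$ and $g=\sigma_{2p}\circ\dots\circ\sigma_{p+1}$.

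*Lemma 6:* On the event of Lemma 5:

a) $U\ge0.9$ at every hub of stage 0 whose plane contains one of $x_2,x_4,\dots,x_{2\ell}$;

b) $U\le0.1$ at every hub whose plane contains no endpoint of an admissible word of its stage.

*Proof:* a) Let $y_0=0$ and $y_t=\sigma_t(y_{t-1})$, so that $x_{2i}=y_{2pi}$. At a hub of stage $t$ whose plane contains $y_t$, query the group containing $y_{t-1}=\sigma_t(y_t)$. Accept the first line through $y_{t-1}$, and move to the hub whose plane contains $y_{t-1}$.

Each trial succeeds with probability at least $1/b$. One stage therefore takes expected time at most $b(2\log_2q+2)+\log_2q\le5bL$. By (7), $E\tau\le10p\ell bL\le H/10$. The claim follows from $\gamma^\tau\ge1-\tau/H$.

b) Let $U_n$ be the optimal normalized value when at most $n$ acceptances are allowed. Then $U\le U_T+\gamma^T$. For a hub $C$, let $\phi_n(C)$ be the maximum of $K^{-|\omega|}$ over the admissible words of its stage that have length at most $n$ and endpoint in $C$. Put $\phi_n(C)=0$ if there are none. We claim that, for $n\le T$,
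$$U_n(C)\le\theta_n+\phi_n(C),\qquad\theta_n=n(K^{-\nu}+H/k).\tag{9}$$
For $n=0$, only the goal hubs have positive value, and the empty word accounts for them.

Assume (9) for some $n<T$, and let $C$ be a $(t,j)$-plane other than a goal hub. Call $z=y_\omega+w$ *marked* if $\omega$ is admissible, of stage $t-1$ and of length at most $n$, and $w$ is a letter. By Lemma 5, a marked point determines $(\omega,w)$, and each $(t,j)$-plane contains at most one marked point.

A plane of stage $t-1$ with $\phi_n>0$ consists of marked points. Hence accepting a line with no marked point is worth at most $\theta_n$. Suppose the line contains the marked point $z=y_\omega+w$. It then meets a plane with $\phi_n>0$ for all $K$ types if $w=0$, and for just one type otherwise. In both cases, accepting it is worth at most $\theta_n+K^{-|\omega w|}$.

If $z\in\sigma_t(C)$, then $y_{\omega w}\in C$. Either $\omega w$ is admissible or it has weight $\nu$, so
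$$K^{-|\omega w|}\le\phi_{n+1}(C)+K^{-\nu}.$$
Call an offer *exceptional* if its line contains a marked point outside $\sigma_t(C)$. The point drawn in a query lies in $\sigma_t(C)$, so at most one of its $k$ lines is exceptional. The expected discounted number of exceptional offers is thus at most $H/k$, and each is worth at most 1. Every other offer is worth at most $\theta_n+K^{-\nu}+\phi_{n+1}(C)$. This proves (9) for $n+1$.

Finally, $\theta_T+\gamma^T\le1/40+1/40+e^{-4}<0.1$. ■

### D. Round Complexity

*Theorem 2:* Let (A3) and (A4) hold, and let $\rho\le cH/L^4$. There is a partition of the states between two agents with the following property. Every randomized protocol with $\rho$ messages that gives agent 1 an $\varepsilon$-optimal policy, with probability at least $2/3$ on every MDP, transmits at least
$$\frac{c\,mH^{1-1/\nu}}{\rho L^7}$$
bits.

*Proof:* Use the partition of Subsection VI-B. The number of states in each stage does not depend on the random choices, so the partition is fixed. Suppose the protocol transmits at most $M/3000$ bits.

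Given uniform permutations $f$ and $g$, each agent privately draws its switching layers using a maximal coupling. By Lemma 4, the switch bits can be made exactly independent and fair, with products equal to $f$ and $g$ with probability at least $0.98$. The agents run the protocol on the resulting MDP. Agent 1 lists the points of all planes whose probe takes its first action with probability above $1/2$. It outputs an empty list if this exceeds $M/3000$ points or if the maps are degenerate.

The two actions of a probe have normalized optimal values $\gamma U(C)$ and $\gamma/2$. Suppose $U(C)\ge0.9$ or $U(C)\le0.1$. Giving probability at least $1/2$ to the worse action then loses at least $0.2\gamma H>H/10$. By Lemma 6, the list obtained from an $\varepsilon$-optimal policy contains $x_2,\dots,x_{2\ell}$ and has at most $q^{5\nu+2}\le M/3000$ points.

This happens with probability at least $2/3-0.03$, contradicting Lemma 3. The bound now follows from (8). ■

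*Theorem 3:* Let (A1)–(A4) hold. For every $W$, we have $R^*\ge\Delta$ and
$$R^*\ge\frac c{L^4}\min\Big\{\Delta H,\ \sqrt{\Delta mH^{1-1/\nu}/W}\Big\}.\tag{10}$$
If (A4) holds with $\nu=\lceil\log_2H\rceil$, then
$$R^*=\tilde\Theta\left(\Delta+\sqrt{\frac{\Delta\,|\mathcal S||\mathcal A|}{(1-\gamma)\,W}}\right)\qquad\text{for all }W\ge|\mathcal S||\mathcal A|,\tag{11}$$
and $R^*=\tilde\Theta(\Delta H)$ for $|\mathcal S|\le W\le m/(\Delta H)$.

*Proof:* Take a bidirected path of length $\Delta$ whose two end agents own all the states. In fewer than $\Delta$ rounds, the output of one end is independent of the data of the other. It then cannot choose between two absorbing states owned by the other end, of which exactly one is rewarding. Hence $R^*\ge\Delta$.

Consider an algorithm with $R\ge\Delta$ rounds. The messages sent by one end in a block of $\Delta$ rounds depend only on its own data, the randomness, and the messages sent by the other end in earlier blocks. Two agents can therefore simulate the algorithm with $\rho=2\lceil R/\Delta\rceil\le4R/\Delta$ messages and $2RW$ bits. By Theorem 2, either $4R/\Delta>cH/L^4$ or
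$$8R^2W/\Delta\ge c\,mH^{1-1/\nu}/L^7.$$
This proves (10).

For $\nu=\lceil\log_2H\rceil$ we have $H^{1/\nu}\le2$, so (11) follows from Theorem 1. If $W\le m/(\Delta H)$, the right side of (10) is of order $\Delta H/L^4$. For $W\ge|\mathcal S|$ this is matched by value iteration. It takes $O(HL)$ coordinatewise maxima of $|\mathcal S|$ numbers with $O(L)$ bits each, and each maximum costs $O(\Delta L)$ rounds. ■

For example, take two agents, two actions and $W=m$. The condition for (11) allows $L=O(\log^2H)$, so $R^*$ equals $\sqrt H$ up to powers of $\log H$. With only polynomially many states, $|\mathcal S|=H^{O(\nu)}$, the lower bound still has exponent $1/2-1/(2\nu)$. These bounds apply to every consensus AC scheme that exchanges tabular actors, critics or gradients at logarithmic precision, whatever its step sizes and local updates.

## VII. Conclusion

The number of rounds needed to fuse complementary exploration spaces has been determined, up to logarithmic factors, for all bandwidths from the size of one tabular actor upward. It grows as the square root of the horizon. When the action set is large and messages have only the size of a state-value function, the full horizon is necessary and value iteration is optimal.

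The intermediate bandwidths $m/(\Delta H)<W<m$ remain open, as does the case of state spaces too small for (A4).
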